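# A Short Proof of the Complexity of Monotonic Consistent Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of An and Cao on monotonic consistent caching (MCC): optimal scheduling is NP-complete, is NP-hard already with Eager version selection, and is in PTIME with Lazy. The setting is theirs: items have unit size, requests are known in advance, and items are fetched on demand. For Eager, we reduce from Clique using a single write and a cache of linear size, for any staleness bound $s\ge 1$. For Lazy, we observe that all schedules return the same answers. What remains is paging, which a classical exchange argument solves. The only outside result we use is the NP-hardness of Clique.

## 1 Introduction

A cache in front of a database often serves reads that ask for several items at once. In the MCC scheme of An and Cao [1], each answer must come from one database snapshot, must not be older than earlier answers, and must be at most $s$ versions out of date. When the cache has no such answer, it fetches from the newest snapshot (Eager) or from the oldest permitted one (Lazy). The main complexity theorem of [1] says that this choice separates an NP-hard problem from a tractable one. A small example shows why.

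**Example 1:** A cache of capacity 3 holds $a,b,c$, and $s=1$. A read of a fourth item forces one eviction. Then $a,b,c$ are written together, and the reads $\{a,b\}$ and $\{b,c\}$ arrive.

With Eager, evicting $c$ lets the read $\{a,b\}$ see the old values. Evicting $a$ makes it see the new ones. The new $b$ then binds the read $\{b,c\}$ by monotonicity, and so the cached $c$ is useless by consistency.

With Lazy, both reads see the old values, whichever item is evicted. □

Thus an eviction can change later answers with Eager, while with Lazy it changes only what they cost.

**Contributions.** We turn this observation into a complete proof of [1, Theorem 1].

*Eager.* We let the effect of an eviction spread for exactly two steps: from a vertex of a graph to its half-edges, and from each half-edge to its partner. The cheapest vertices to keep are then those that span the most edges.

*Lazy.* We show that the answers do not depend on the schedule. Each version of an item can then be treated as a separate page, and consistency, monotonicity and staleness play no further role.

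The table compares this with the proof in [1], the only earlier one we know of. It relies on the proof outlines printed in [1]; we have not seen the appendix of the full version.

| | An and Cao [1] | This paper |
|---|---|---|
| Reduction from | Maximum coverage ($p$ sets, $u$ elements, total size $M$) | Clique ($n$ vertices, $m$ edges) |
| Cache capacity | $(2u+1)M+u+p+1$ | $n+2m$ |
| Writes | two | one |
| Staleness bound | $s=1$ | any $s\ge1$ |
| Lazy | lemmas on obsolete items and on the version selection procedure, then an induction for the policy | one lemma on answers, then the classical paging argument |

**Summary & organization.**

- We fix the model and state the theorem (Section 2).
- We prove NP-completeness (Section 3) and tractability with Lazy (Section 4). These two sections are the whole proof.
- We record three by-products, including the optimality of the policy bMCP of [1] (Section 5).

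**Related Work.** Three lines of work are relevant.

*Consistent caching.* The model, the theorem and bMCP are due to An and Cao [1]. They build on work of An, Cao and Zhao [2] on consistent caching for transactions. Caches that keep versioned entries to serve consistent snapshots appear earlier, *e.g.,* in TxCache [11]. The closest precursor of our Lemma 2 is the lemma of [1] that, with Lazy, whether a cached item is obsolete does not depend on the schedule. We prove this independence for the answers themselves, which makes an analysis of obsolete items unnecessary.

*Offline paging.* Evicting the page needed furthest in the future is Belady's rule [3]. Its optimality is classical [10] and has several short proofs [9, 12, 13]. Viewing paging as a packing of intervals is standard (see [5]), and so is greedily discarding the interval that ends last (see [4, 6]). Our Lemma 3 is this known argument, written out for set requests to keep the paper self-contained.

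*Reductions from Clique.* Asking for $q$ vertices that release $\binom q2$ edges is a familiar pattern, used for instance for minimum tardiness sequencing [7]. Our contribution is its realization in a cache with one write.

## 2 Preliminary

We restate the model of [1] in the notation that the proofs use.

**Snapshots.** The input is a sequence $\ell$ of reads and writes, each a set of unit-size items. A write increases the version number of each of its items by one. We call version $v$ of item $d$ a *copy* and write $d[v]$. The *snapshot* $D[l]$ consists of the copies that are current after $l$ writes, and all versions in $D[0]$ are 0. For a set $R$ of items, $R[l]$ is the set of their copies in $D[l]$.

Let $R_1,\dots,R_N$ be the reads of $\ell$, and let $w_t$ be the number of writes before $R_t$. The cache holds at most $k$ copies. We assume $|R_t|\le k$, since otherwise no schedule exists.

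The initial content $C_0$ consists of copies that exist before the first read. They count as already seen, so we put $S_0=C_0$. This imposes no constraint in the usual case $C_0\subseteq D[0]$.

**MCC hits.** Suppose that the reads before $R_t$ received the answers $S_1,\dots,S_{t-1}$. An index $l\le w_t$ is *admissible* for $R_t$ if each copy in $R_t[l]$ is

- (a) no older than any copy of the same item in $S_0,\dots,S_{t-1}$ (*monotonicity*), and
- (b) at most $s$ versions behind the copy of that item in $D[w_t]$ (*staleness*).

The index $w_t$ is always admissible. The answer $S_t$ must equal $R_t[l]$ for some admissible $l$ (*consistency*). The read is an *MCC hit* if the cache already contains such a set.

**Schedules.** A schedule chooses for each $t$ an answer $S_t$ and a cache content $C_t$ with

$$S_t\subseteq C_t\subseteq C_{t-1}\cup S_t,\qquad |C_t|\le k .$$

Thus only requested items are fetched, as in all the policies of [1]. On an MCC hit, $C_t=C_{t-1}$. Otherwise $S_t=R_t[l]$, where

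- with **Eager**, $l=w_t$;
- with **Lazy**, $l$ is the least admissible index.

The *cost* of the schedule is the number of fetches, $\sum_t|S_t\setminus C_{t-1}|$.

**Problem.** An instance of MCCP consists of $\ell$, $C_0$, $k$, $s$ and one of the two strategies. The task is to find a schedule of least cost. The decision version asks whether some schedule costs at most a given budget $B$.

**Theorem 1** (An and Cao [1]): *In the model above:*

1. *Deciding MCCP is NP-complete.*
2. *With Eager it is NP-hard, for each fixed $s\ge1$ and even if $\ell$ has only one write.*
3. *With Lazy an optimal schedule can be found in polynomial time.*

Part (2) is slightly stronger than in [1], where the reduction has $s=1$ and two writes.

## 3 A One-Write Reduction for Eager

We prove Theorem 1(1) and (2). Membership in NP is immediate. The sets $S_t$ and $C_t$ form a certificate of polynomial size, and each step is checked by trying all $l\le w_t$. So (1) follows from (2).

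**Construction.** Clique asks whether a graph $(V,E)$ with $n$ vertices and $m$ edges has $q$ pairwise adjacent vertices, where $2\le q<n$. It is NP-hard [8].

The items are the vertices $V$, the $2m$ *half-edges* $H=\{(v,e): v\in e\in E\}$, and a set $F$ of $n-q$ *fillers*. The cache has capacity $k=n+2m$ and initially holds $(V\cup H)[0]$. Fix any $s\ge1$. The requests are, in order:

1. read $H\cup F$;
2. write $V\cup H$;
3. for each vertex $v$, read $R_v=\{v\}\cup\{(v,e): e\ni v\}$;
4. for each edge $e=uv$, read $R_e=\{(u,e),(v,e)\}$.

The budget is $B=2(n-q)+2\big(m-\binom q2\big)$.

**Proof of Theorem 1(2):** We show that some Eager schedule costs at most $B$ if and only if there is a clique of size $q$.

($\Rightarrow$) Take any Eager schedule. Let $K$ be the set of vertices in the cache just after the first read, and let $e(K)$ be the number of edges inside $K$. At that moment $H\cup F$ occupies $k-q$ slots, so $|K|\le q$.

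After the write, all fetches come from $D[1]$. Hence for $v\notin K$ the answer to $R_v$ contains $v[1]$, and by consistency it is $R_v[1]$. Now let $e$ be an edge with an endpoint $v\notin K$. By monotonicity the answer to $R_e$ contains $(v,e)[1]$, and by consistency it is $R_e[1]$.

So the schedule fetches the fillers, the new copy of every vertex outside $K$, and the new copies of both halves of every edge not inside $K$. Its cost is at least

$$(n-q)+(n-|K|)+2\,(m-e(K)). \tag{$*$}$$

Since $|K|\le q$ and $e(K)\le\binom q2$, this is at most $B$ only if both are equalities. Then $K$ is a clique of size $q$.

($\Leftarrow$) Let $K$ be a clique of size $q$. At the first read, replace the $n-q$ vertices outside $K$ by the fillers. Afterwards, let each fetched vertex replace a filler, and let each fetched half-edge replace its old copy.

The sets $R_v$ are pairwise disjoint, so the old half-edges of $R_v$ are still cached and not superseded when $R_v$ arrives. As $s\ge1$, each $R_v$ with $v\in K$ is therefore an MCC hit on $R_v[0]$. The sets $R_e$ are also pairwise disjoint, so each $R_e$ with $e\subseteq K$ is an MCC hit on $R_e[0]$. The other reads fetch only copies counted in $(*)$, and each only once, since no new copy is evicted. The cost is $B$. □

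To start from an empty cache instead, put a read of $V\cup H$ in front and add $k$ to the budget.

**Example 2:** Take the path $x$–$y$–$z$ and $q=2$, so that $B=4$. Keeping $\{x,y\}$ costs 4: the filler, $z[1]$, and the two halves of $yz$. Keeping $\{x,z\}$ costs at least 6, because both edges must be refreshed. □

## 4 An Optimal Policy for Lazy

We prove Theorem 1(3). We first remove the versions from the problem (Section 4.1), and then solve the paging problem that is left (Section 4.2).

### 4.1 The Answers Are Fixed

**Lemma 2:** *Every Lazy schedule answers $R_t$ with $R_t[l_t]$, where $l_t$ is the least admissible index. Hence $S_1,\dots,S_N$ depend neither on the schedule nor on $k$, and can be computed in polynomial time.*

**Proof:** If $R_t$ is not an MCC hit, the first claim is the definition of Lazy. Suppose it is a hit with answer $R_t[l]$, and let $d[v]\in R_t[l]$ and $d[u]\in R_t[l_t]$. Then $u\le v$, because $l_t\le l$. Since $d[v]$ is cached, it lies in one of $S_0,\dots,S_{t-1}$, so monotonicity for $l_t$ gives $u\ge v$. Thus $R_t[l]=R_t[l_t]$.

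The index $l_t$ is determined by $\ell$, $s$ and $S_0,\dots,S_{t-1}$, and is found by trying $0,\dots,w_t$. The second claim follows by induction on $t$. □

### 4.2 Paging on Copies

At time $t$, the *next use* of a copy is the least $j\ge t$ such that $S_j$ contains it. If there is none, the next use is $\infty$ and the copy is *dead*. Otherwise it is *live*.

**The FIF policy.** We apply Belady's furthest-in-future rule to copies. Compute $S_1,\dots,S_N$ by Lemma 2. On an MCC hit, do nothing. Otherwise obtain $C_t$ from $C_{t-1}\cup S_t$ as follows: while there are more than $k$ copies, remove one outside $S_t$ whose next use is latest. Dead copies may also be dropped at will in this step.

FIF produces a Lazy schedule in polynomial time. The next lemma therefore completes the proof of Theorem 1.

**Lemma 3:** *No Lazy schedule costs less than FIF.*

**Proof:** A *gap* of a copy $x$ is a pair of consecutive occurrences of $x$ in $S_0,\dots,S_N$, say in $S_i$ and $S_j$. It *spans* the times $t$ with $i<t<j$, and it *ends* at $j$. A schedule *cuts* the gap if it evicts $x$ at a time that the gap spans. This happens exactly when it fetches $x$ at time $j$. All other fetches are first occurrences, which are the same for all schedules by Lemma 2. So we must show that FIF cuts the fewest gaps.

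Call a set $X$ of gaps *sufficient at $t$* if at most $k-|S_t|$ gaps outside $X$ span $t$. Call it *sufficient* if this holds for all $t$. At time $t$, the gaps that span $t$ and are not yet cut correspond one-to-one to the live cached copies outside $S_t$. So the gaps that a schedule has cut by the end of step $t$ are sufficient at $t$, and the set of all gaps it cuts is sufficient.

Let FIF cut $g_1,\dots,g_r$, in this order. Suppose it cuts $g_a$ at time $t$, and put $G=\{g_1,\dots,g_{a-1}\}$. By the same correspondence, and because FIF removes dead copies before live ones:

- (i) $G$ is sufficient at all times before $t$, but not at $t$;
- (ii) among the gaps outside $G$ that span $t$, none ends later than $g_a$.

Let $X$ be a sufficient set with $G\subseteq X$ and $g_a\notin X$. By (i), some $g\in X\setminus G$ spans $t$. Replace $g$ by $g_a$. The new set is sufficient before $t$, because it contains $G$. It is sufficient from $t$ on, because by (ii) $g_a$ spans every time $t'\ge t$ that $g$ spans.

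Start from the gaps cut by any schedule, and make this exchange as needed for $a=1,\dots,r$. The size of the set never changes, and at the end it contains $g_1,\dots,g_r$. So that schedule cuts at least $r$ gaps. □

## 5 Implications of the Proof

Nothing in this section is needed for Theorem 1.

**Tightness.** If $s=0$ or $\ell$ has no write, all admissible indices give the same answer. Eager then coincides with Lazy and is in PTIME. So neither parameter in Theorem 1(2) can be lowered, unless P = NP.

**The bMCP policy.** An and Cao obtain Theorem 1(3) from the optimality of their policy bMCP [1, Theorem 4(3)]. We take bMCP as their text describes it. It selects versions by Lazy and overwrites superseded copies of requested items. On an overflow, it evicts the cached copies that would never be used if the run continued with unbounded capacity. If room is still short, it evicts the unrequested items whose next read is furthest away. (Their pseudocode computes the version from the cached items of a request only. We use all its items, as their definition of Lazy and their Example 6 do.)

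**Corollary 4:** *With Lazy, bMCP as just described is optimal.*

**Proof:** Superseded copies are dead by monotonicity. By Lemma 2, the cached copies that the unbounded run never uses are exactly the dead ones. Finally, let $d[v]$ be cached and live. By monotonicity, the next read of $d$ sees a version that is at least $v$, as $d[v]$ has been seen, and at most $v$, as $d[v]$ will be seen again. So the next read of $d$ is the next use of $d[v]$. Hence bMCP is an instance of FIF, and Lemma 3 applies. □

**Unrestricted version selection.** As in [1], we deduced Theorem 1(1) from the Eager case. One could also read (1) as letting the schedule choose any admissible snapshot when it fetches. The same construction covers this reading once the vertices are enlarged.

**Proposition 5:** *With unrestricted version selection, deciding MCCP is NP-complete, even for $s=1$.*

**Proof:** Membership in NP is as before. In the construction of Section 3, replace each vertex item and each filler by a block of $b=2m+1$ items. Let $U$ be the union of the vertex blocks, and set $k=bn+2m$. Append a write of $U$ and then a read of $U$. Take the budget $B'=b(n-q)+bn+2\big(m-\binom q2\big)$.

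Given a clique $K$ of size $q$, follow the schedule of Section 3 blockwise. Answer the last read from $D[1]$, overwriting the blocks of $K$. The cost is $B'$.

Conversely, take a schedule of cost at most $B'$, and let $K$ be the set of vertices $v$ whose read is answered by $R_v[0]$. The fillers cost $b(n-q)$. Version 0 is too stale for the last read, so newer copies of $U$ cost at least $bn$. As in Section 3, new half-edges cost at least $2(m-e(K))$.

At most $bq$ copies from $U[0]$ survive the first read. If $|K|>q$, at least $b>2m$ copies from $U[0]$ are fetched as well, which exceeds the budget. So $|K|\le q$, and the budget forces $e(K)\ge\binom q2$. Hence $K$ is a clique of size $q$. □

## 6 Conclusion

We have reproved the complexity theorem of An and Cao by asking whether evictions can affect answers. With Eager they can, and one write is enough to encode Clique. With Lazy they cannot, and the problem is paging on copies. We have not treated the other results of [1], namely the complexity of recognizing obsolete items and the semi-online and online policies. Since Lemma 2 computes each answer from past requests alone, it may help to simplify the online analysis too.
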